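# Draws Remove Shift-Invariance: Absolute Accuracy from Preference Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise preferences are thought to measure only the relative performance of large language models (LLMs). We show that when answers are right or wrong, the pattern of draws also carries their absolute accuracy. We give a closed-form interval that uses only win, draw and loss rates and contains the true accuracy on every benchmark. Whenever answers contain independent noise, it is within a constant factor of the shortest possible interval, for any number of models. Under the linear rating model of Polyrating, it shrinks to a point as models are added. In that limit, accuracies can be compared across tasks even if the judge has unknown error rates and position bias. Lastly, we determine the cost of certifying accuracy in the Rasch model. With $k$ models and $n$ games, the optimal precision has order $(1/k+1/\sqrt n)^{\omega}$, where $\omega$ is an explicit ratio of elliptic integrals. When ratings and question difficulties span the same range, this is $k^{-1/2}+n^{-1/4}$.

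## 1 Introduction

LLMs are commonly evaluated in two ways. Benchmarks report the fraction of questions a model solves. Arenas fit ratings to the outcomes of games between two models (Bradley & Terry, 1952; Chiang et al., 2024).

**Benchmarks as Preferences.** Polyrating (Dekoninck et al., 2025) combines the two by reading a benchmark as a preference dataset. A model wins a question if it is right and its opponent is wrong. The game is drawn if both are right or both are wrong, and a draw counts as half a win.

**Limitations of Relative Ratings.** Adding a constant to all ratings on a task leaves their likelihood unchanged. The priors of Polyrating select the constant for which the task modifiers average to zero. A task on which all models are weak therefore looks like one on which all are strong. Dekoninck et al. (2025, §6) argue that no method using only preferences can avoid this. Their conversion provides a setting in which to test the claim: *when a benchmark is turned into games, how much of its absolute accuracy survives?*

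**This Work: Accuracy from Draws.** A single draw does not reveal whether both models succeeded or both failed. However, if correctness is scored as $\pm1$, the draw rates determine the second moment of every signed combination of models. If a combination with total weight one has a small second moment, its accuracy must be close to one half. This combination anchors the whole leaderboard. We show that, up to a constant factor, no method can extract more from the games than such combinations do.

**Main Contributions.** Our contributions are:

- An accuracy interval that is valid on every benchmark (§3).
- A proof that it is optimal on each noisy benchmark, together with a characterization of what $n$ games can certify (§4.1).
- An exact criterion for recovering absolute accuracy from many models, and a rating that compares tasks under an unknown judge (§4.2).
- Matching upper and lower bounds on the numbers of models and games needed in the Rasch model (§4.3).

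## 2 Benchmark Games

We first fix the notation.

**Tasks.** A *task* for $k\ge2$ models is a distribution $P$ of a vector $X\in\{-1,1\}^k$, where $X_i=1$ means that model $i$ solves a random question. We write
$$a_i=P(X_i=1),\qquad \mu=\mathbb E X=2a-\mathbf 1,\qquad G=\mathbb E XX^\top .$$
For random variables, $\|\cdot\|$ is the $L^2$ norm. We write $\sigma(x)=1/(1+e^{-x})$.

**Games.** A game between $i\ne j$ samples a fresh $X$ and reveals only the sign of $X_i-X_j$. Hence
$$P(\text{draw})=\frac{1+G_{ij}}2,\qquad P(i\succ j)=\frac{1-G_{ij}+\mu_i-\mu_j}{4}. \tag{1}$$
Knowing the game probabilities is equivalent to knowing $G$ and the differences $\mu_i-\mu_j$. The remaining ambiguity is the *shift set*
$$S(P)=\{c:\text{ some task with the same game probabilities has accuracies }a+c\mathbf 1\}.$$

**Half-Point Scoring.** If draws count as half a win, the expected score of $i$ against $j$ is $(1+a_i-a_j)/2$. These scores are compatible with every shift that keeps the accuracies in $[0,1]$. The limitation stated for Polyrating is therefore correct for methods that retain only average scores.

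**Noisy Tasks.** For $0<\tau\le1/2$, a task is *$\tau$-noisy* if there is a latent variable $Q$ given which the $X_i$ are independent and $P(X_i=1\mid Q)\in[\tau,1-\tau]$. The variable $Q$ is arbitrary, so errors may be strongly correlated. For example, any task becomes $\tau$-noisy when each grade is flipped independently with probability $\tau$.

## 3 The Accuracy Interval

### 3.1 Design Goals

**1) Validity.** A claim about accuracy should hold without assumptions on the dependence between models.

**2) Optimality.** The reported uncertainty should be close to the smallest possible on the task at hand.

**3) Task Comparability.** A weakness shared by all models should be visible.

**4) Sample Efficiency.** The method should use as few models and games as possible.

### 3.2 Construction

**Two Regressions.** Define
$$\rho_0=\min_{w\cdot\mathbf 1=1}\|w\cdot X\|,\qquad \rho_1=\min_{w\cdot\mathbf 1=0}\|1-w\cdot X\|,$$
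and let $w^\circ$ attain the second minimum. The squared objectives are $w^\top Gw$ and $1-2w\cdot\mu+w^\top Gw$. When $w\cdot\mathbf 1=0$, the term $w\cdot\mu$ involves only differences. Both problems can thus be solved from the game probabilities. The *accuracy interval* of model $i$ is
$$\mathcal C_i=\left[\frac{1+(Gw^\circ)_i-\rho_0\rho_1}{2},\ \frac{1+(Gw^\circ)_i+\rho_0\rho_1}{2}\right].$$

**Regularized Margins.** With finitely many games, large weights amplify sampling error. For $\varepsilon\in[0,1]$, we therefore define
$$N_\varepsilon(w)=\sqrt{w^\top Gw+\varepsilon\|w\|_1^2},\qquad \Delta_\mp(\varepsilon)=\frac12\inf_{w\cdot\mathbf 1=1}\big(N_\varepsilon(w)\pm w\cdot\mu\big).$$
Both margins are nonnegative, since $|w\cdot\mu|\le\|w\cdot X\|$.

**Theorem 1 (Validity).** *For every task, $\mathcal C_i=[a_i-\Delta_-(0),\,a_i+\Delta_+(0)]$. In particular, $\mathcal C_i$ contains $a_i$.*

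**Example.** Take two groups of 25 models that answer independently. Let the groups have accuracies $0.9$ and $0.5$ on one task, and $0.5$ and $0.1$ on another. All expected half-point scores agree across the two tasks. On either task, averaging the group of accuracy $0.5$ gives $\rho_0\le0.2$. The difference of the group averages, divided by $0.8$, gives $\rho_1^2\le0.085$. Every interval is therefore shorter than $0.06$, and the common drop of $0.4$ is detected from preferences alone.

## 4 Analysis

We now establish the other three goals. All proofs are in App. A.

### 4.1 Optimality

A *valid lower bound* is a statistic $\underline a$ of at most $n$ games that satisfies $\underline a\le a_1$ with probability at least $0.95$ on every task. The games may be scheduled randomly and adaptively. The *slack* of $\underline a$ on $P$ is $\mathbb E_P(a_1-\underline a)_+$. Upper bounds are defined symmetrically.

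**Theorem 2 (Optimality on Every Noisy Task).** *Let $P$ be $\tau$-noisy.*

*(a) The shift set satisfies*
$$\frac{\tau^2}{49}\,[-\Delta_-(0),\Delta_+(0)]\ \subseteq\ S(P)\ \subseteq\ [-\Delta_-(0),\Delta_+(0)].$$

*(b) For $n\ge2$, the infimum of the slack over all valid lower bounds satisfies*
$$\frac{\tau^2}{60}\,\Delta_-(n^{-1/2})\ \le\ \inf_{\underline a}\mathbb E_P(a_1-\underline a)_+\ \le\ 94\,\Delta_-(n^{-1/2}).$$
*The same holds for upper bounds with $\Delta_+$.*

**Discussion.** The shift set is defined by a linear program with $2^k$ unknown probabilities. Two regressions determine it up to a factor independent of $k$. The bounds that achieve (b) are valid everywhere but use weights tuned to $P$. In §4.3 the weights are learned from the games.

### 4.2 Task Comparability

**Populations of Models.** Let $Q$ be a random question in a standard Borel space. Describe a model by its success probability $p(Q)$. Draw models $p_1,p_2,\dots$ independently from a distribution on $L^2$, and let their answers be independent given $Q$. Let $\mathcal M\subset L^2$ be the support of the law of $2p-1$, and set
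$$\delta_0=\operatorname{dist}(0,\operatorname{aff}\mathcal M),\qquad \delta_1=\operatorname{dist}\big(1,\operatorname{span}(\mathcal M-\mathcal M)\big).$$

Our main example uses the linear ratings of Polyrating:
$$p(Q)=\sigma\Big(\lambda(Q)\big(R_{\rm base}+\beta\cdot f(Q)\big)-b(Q)\Big). \tag{2}$$
The features $f$, the difficulty $b$ and the discrimination $\lambda\in(0,\lambda_{\max}]$ are arbitrary measurable functions. None of them is observed.

**Theorem 3 (Recovery of Absolute Accuracy).**

*(a) Almost surely, the length of $\mathcal C_i$ tends to $\delta_0\delta_1$ as $k\to\infty$. If all $p$ take values in $[\tau,1-\tau]$, then the diameter of the shift set tends to zero if and only if $\delta_0\delta_1=0$.*

*(b) In model (2), suppose that the support of $(R_{\rm base},\beta)$ contains a nondegenerate segment parallel to the $R_{\rm base}$ axis. Then $\delta_0=\delta_1=0$.*

**Unknown Judges.** A judge may prefer a wrong answer, pick a winner between equal answers, or favor one position. Let the verdict have any fixed distribution given the correctness of the first and second answers, and present the answers in random order. By symmetry, there are constants $s,d_0,d_1,d_2$ with
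$$P(i\succ j\mid X)-P(j\succ i\mid X)=s(X_i-X_j),$$
$$P(\text{draw}\mid X)=d_0+d_1(X_i+X_j)+d_2X_iX_j .$$
We assume only $s>0$ and $d_2>0$. That is, the judge favors right answers over wrong ones, and on average calls more draws between equally correct answers than between unequal ones.

Let $D$ be the matrix of draw probabilities, with $D_{ii}=1$. Let $y_i=P(i\succ1)-P(1\succ i)$, with $y_1=0$. Choose $w$ to minimize $w^\top Dw$ subject to $w\cdot\mathbf 1=0$ and $w\cdot y=1$. The *absolute rating* of model $i$ is
$$A_i=\frac{(Dw)_i}{w^\top Dw}.$$

**Theorem 4 (Unknown Judges).** *If $\delta_1=0$, then almost surely the absolute ratings are defined for all large $k$, and*
$$\max_{i\le k}\Big|A_i-s\big(2a_i-1+d_1/d_2\big)\Big|\longrightarrow0 .$$

**Discussion.** The limit is an increasing affine function of accuracy, with coefficients that depend only on the judge. Tasks evaluated by the same judge are thus placed on a common scale, even if they have no model in common.

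### 4.3 Sample Efficiency

**Setting.** In the Rasch (1960) model, a model with rating $\theta$ solves a question of difficulty $b$ with probability $\sigma(\theta-b)$. Answers are independent given $b$, and we return to the exact judge of §2. The decisive games then follow the Bradley–Terry model exactly.

Let $I=[\theta_-,\theta_+]$ and $J=[b_-,b_+]$ be nondegenerate intervals. The ratings are i.i.d. with a density on $I$, and the difficulty has a density on $J$. Both densities are unknown and bounded below by positive constants. We place the origin at the mean rating $\mathbb E\theta$.

**The Exponents.** Let $u$ be the harmonic function on the Riemann sphere outside $-e^I\cup e^J$ with boundary values $1$ on $-e^I$ and $0$ on $e^J$. Set $\omega_-=u(0)$ and $\omega_+=u(\infty)$, which lie in $(0,1)$. The Schwarz–Christoffel map with the four endpoints as prevertices sends the upper half-plane to a rectangle on which $u$ is affine. Therefore
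$$\omega_-=\frac{\int_0^{e^{b_-}}g}{\int_{-e^{\theta_-}}^{e^{b_-}}g},\qquad \omega_+=\frac{\int_{e^{b_+}}^{\infty}g}{\int_{-e^{\theta_-}}^{e^{b_-}}g},$$
where
$$g(x)=\big|(x+e^{\theta_-})(x+e^{\theta_+})(x-e^{b_-})(x-e^{b_+})\big|^{-1/2}.$$

**Theorem 5 (Exact Rate).** *There are constants $c,C>0$, depending only on $I$, $J$ and the density bounds, such that the following hold for all $k,n\ge2$.*

*(a) For all $\theta_1,\dots,\theta_k\in I$, every valid lower bound has slack at least $c\,(1/k+1/\sqrt n)^{\omega_-}$.*

*(b) There is a valid lower bound, using only $k$, $n$, $J$ and the games, whose slack averaged over the ratings is at most $C\,(1/k+1/\sqrt n)^{\omega_-}$.*

*The same statements hold for upper bounds with $\omega_+$.*

**Discussion.** If $I=J$, then $u(-z)=1-u(z)$, so both exponents equal $1/2$. Precision $\eta$ then requires order $\eta^{-2}$ models and $\eta^{-4}$ games, and these suffice. A wrong choice of $J$ can increase the slack in (b), but the bound remains valid.

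## 5 Related Work

**Ratings and Draws.** The draw models of Rao & Kupper (1967) and Davidson (1970) depend on ratings through their differences and remain shift-invariant. Ameli et al. (2025) discuss this non-identifiability for LLM leaderboards. Glickman (2025) lets draws depend on strength through a parametric formula. Closest in motivation, Tang et al. (2025) find empirically that arena draws are associated with easy queries. They do not attempt to recover accuracy. DualEval (Li et al., 2026) fits arena data jointly with correctness labels, which we do not observe.

**Accuracy from Agreement.** Dawid & Skene (1979) and Parisi et al. (2014) assess classifiers from their agreement, assuming independence given the true label. Shared question difficulty violates this assumption. Partial identification methods draw on a label model or external calibration (Maia Polo et al., 2024; Chen et al., 2026), and Chang & Zhang (2026) describe what agreement alone cannot reveal. Our data are stronger than agreement, since a decisive game names the correct model.

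Madani et al. (2004) bound error from the disagreement of a pair. On a $\tau$-noisy task, constraints that involve one pair at a time allow every shift in $[-\tau^2,\tau^2]$, because both kinds of draw have probability at least $\tau^2$. Such bounds cannot shrink to a point as ours do.

**Semidefinite Relaxations.** The constraint behind Theorem 1 is the standard semidefinite relaxation of the cut polytope (Deza & Laurent, 1997). The two projections parallel the mean–variance decomposition of Hansen & Richard (1987). In general, the relaxation loses a factor of order $\log k$ (Charikar & Wirth, 2004; Alon et al., 2006). Theorem 2 shows that for shifts of a noisy task the loss is independent of $k$.

**Optimal Extrapolation.** Assessing a uniformly valid bound at a single instance follows Cai et al. (2013), and matching it with two-point tests follows Donoho & Liu (1991). Harmonic measure classically governs the stability of analytic continuation (Trefethen, 2020). Our use of powers of an annulus map is borrowed from the theory of Faber rational functions (Rubin et al., 2022).

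## 6 Limitations

Our results concern answers that are right or wrong. If quality is an unrestricted real number and the judge sees only differences, a common shift is indeed invisible. Questions that every model solves, or that every model fails, also cannot be told apart by the exact judge. The interval remains valid in their presence, but its length is at least their total probability.

Theorem 4 uses exact game probabilities and gives no rate. It also requires the judge's error rates to be the same across questions. In Theorem 5, the exponents become small when difficulties extend far beyond the ratings. We have not tested the methods on real preference data.

## 7 Conclusion

We showed that absolute accuracy can survive the conversion of a benchmark into games, provided that draw rates are retained. Two regressions bound it, within a constant factor of the best possible on noisy tasks. Under linear ratings they recover it exactly in the limit of many models, and in the Rasch model we determined the optimal rate.

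## A Proofs

### A.1 Validity

We first describe the shifts allowed by the margins.

**Lemma 1 (Duality).** *Let $\varepsilon\in[0,1]$ and $\nu=\mu+2c\mathbf 1$. The following are equivalent.*

1. *$-\Delta_-(\varepsilon)\le c\le\Delta_+(\varepsilon)$.*
2. *$|w\cdot\nu|\le N_\varepsilon(w)$ for all $w\in\mathbb R^k$.*
3. *$\nu=\mathbb E[hX]+te$ for some $h\in L^2$, $t\in\mathbb R$ and $e\in\mathbb R^k$ with $\|h\|^2+t^2\le1$ and $\|e\|_\infty\le\sqrt\varepsilon$.*

*Proof.* The inequality in 2 always holds when $w\cdot\mathbf 1=0$. When $w\cdot\mathbf 1=1$, it reads $-N_\varepsilon(w)-w\cdot\mu\le2c\le N_\varepsilon(w)-w\cdot\mu$. By homogeneity, 1 and 2 are equivalent. Statement 3 implies 2 by Cauchy–Schwarz.

Assume 2, and give $L^2\times\mathbb R^k$ the norm $(\|f\|^2+\|v\|_1^2)^{1/2}$. The functional $(w\cdot X,\sqrt\varepsilon w)\mapsto w\cdot\nu$ is well defined on a subspace and has norm at most one. By Hahn–Banach, $\nu=\mathbb E[hX]+\sqrt\varepsilon v$ with $\|h\|^2+\|v\|_\infty^2\le1$. Take $t=\|v\|_\infty$ and $e=\sqrt\varepsilon v/t$, or $e=0$ if $t=0$. ∎

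*Proof of Theorem 1.* Let $V=\{w\cdot X:w\cdot\mathbf 1=0\}$. All $X_i$ have the same projection $z$ onto $V^\perp$, and $\|z\|=\rho_0$. The projection of the constant $1$ onto $V$ is $w^\circ\cdot X$, which has squared norm $1-\rho_1^2$.

By Lemma 1, the vectors $\mu+2c\mathbf 1$ with $c\in[-\Delta_-(0),\Delta_+(0)]$ are exactly the vectors $\mathbb E[hX]$ with $\|h\|\le1$ and $h-1\perp V$. These $h$ are the functions $w^\circ\cdot X+f$ with $f\perp V$ and $\|f\|\le\rho_1$. For them,
$$\mathbb E[hX_i]=(Gw^\circ)_i+\mathbb E[fz],$$
and the last term ranges over $[-\rho_0\rho_1,\rho_0\rho_1]$. ∎

### A.2 Optimality

Theorem 2 needs two lemmas. The first turns an allowed shift into an actual task.

**Lemma 2 (Rounding).** *Let $P$ be $\tau$-noisy, $\varepsilon\in[0,1]$, $c\in[-\Delta_-(\varepsilon),\Delta_+(\varepsilon)]$ and $\kappa=\tau^2/49$. There is a $(\tau/2)$-noisy task $P'$ with accuracies $a+\kappa c\mathbf 1$ and $|G'_{ij}-G_{ij}|\le\kappa\varepsilon$ for all $i,j$.*

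*Proof.* Take $\nu,h,t,e$ from Lemma 1. Its second statement gives $\|\nu\|_\infty\le\sqrt2$. With independent uniform signs $\xi_1,\xi_2,\xi_3$, define
$$\tilde h=h+t\xi_1+\sqrt{1-\|h\|^2-t^2}\,\xi_2,$$
$$U=X+\xi_1e-\tilde h\nu+\sqrt{1-\kappa}\,\xi_3(\nu-\mu).$$
We have $\|\tilde h\|=1$ and $\mathbb E[\tilde h(X+\xi_1e)]=\nu$. Therefore
$$\mathbb E UU^\top=G+ee^\top-\nu\nu^\top+(1-\kappa)(\nu-\mu)(\nu-\mu)^\top. \tag{3}$$
By Minkowski's inequality, $K=(\mathbb E\|U\|_\infty^2)^{1/2}\le3+2\sqrt2<6$.

We next replace $U$ by a vector bounded by $K$. Sample $U$ from its law reweighted by the density $\|U\|_\infty^2/K^2$. Let $\tilde U$ be $KU/\|U\|_\infty$ times an independent uniform sign. If $K=0$, let $\tilde U=0$. Then $\tilde U$ has mean zero, satisfies $\|\tilde U\|_\infty\le6$, and has the second moment (3).

Let $M=\mathbb E[X\mid Q]$, and take $\tilde U$ independent of $M$. Define
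$$\mu'=(1-\kappa)\mu+\kappa\nu,\qquad M'=\mu'+\sqrt{1-\kappa}\,(M-\mu)+\sqrt\kappa\,\tilde U .$$
Since $\sqrt\kappa\le1/14$,
$$\|M'-M\|_\infty\le(1+\sqrt2)\kappa+2\kappa+6\sqrt\kappa\le7\sqrt\kappa=\tau .$$
As $\|M\|_\infty\le1-2\tau$, we obtain $\|M'\|_\infty\le1-\tau$. Given $M'$, draw independent signs $X'_i$ with means $M'_i$. This task is $(\tau/2)$-noisy and has mean $\mu'=\mu+2\kappa c\mathbf 1$.

Finally, combine (3) with the identity
$$(1-\kappa)\mu\mu^\top+\kappa\nu\nu^\top=\mu'\mu'^\top+\kappa(1-\kappa)(\nu-\mu)(\nu-\mu)^\top.$$
This gives
$$\mathbb E M'M'^\top=(1-\kappa)\,\mathbb E MM^\top+\kappa(G+ee^\top).$$
For $i\ne j$, conditional independence yields $G'_{ij}=G_{ij}+\kappa e_ie_j$. Both diagonals equal one. ∎

**Lemma 3 (Certification).** *Fix $w$ with $w\cdot\mathbf 1=1$. Let $n\ge2$ and $\varepsilon=n^{-1/2}$. There is a valid lower bound, depending only on $w$ and $n$, whose slack on every task is at most*
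$$47\big(N_\varepsilon(w)+w\cdot\mu\big)\ \le\ 24\big(\|1+w\cdot X\|^2+\varepsilon\|w\|_1^2\big).$$

*Proof.* Write $\ell=\|w\|_1$, $q=w^\top Gw$ and $r=\sum_iw_i(\mu_i-\mu_1)$. Sample indices $i,j$ independently with probabilities $|w_i|/\ell$. The variables
$$\ell^2\operatorname{sign}(w_iw_j)X_iX_j\qquad\text{and}\qquad\ell\operatorname{sign}(w_i)(X_i-X_1)$$
have means $q$ and $r$. Each can be observed with at most one game. Averaging $\lfloor n/2\rfloor\ge n/3$ copies of each gives estimates $\hat q$ and $\hat r$ with variances at most $3\varepsilon^2\ell^4$ and $12\varepsilon^2\ell^2$. Define $\underline a$ by
$$2\underline a-1=-\sqrt{(\hat q+20\varepsilon\ell^2)_+}-\hat r-20\varepsilon\ell .$$
Every task satisfies $\mu_1=w\cdot\mu-r\ge-\sqrt q-r$. By Chebyshev's inequality, the bound fails with probability at most $15/400<0.05$.

For the slack, we have
$$2(a_1-\underline a)_+\le w\cdot\mu+\sqrt{q+|\hat q-q|+20\varepsilon\ell^2}+|\hat r-r|+20\varepsilon\ell,$$
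because the right side is nonnegative. By Jensen's inequality, its expectation is at most
$$w\cdot\mu+\sqrt{q+22\varepsilon\ell^2}+24\varepsilon\ell.$$
Let $\gamma=N_\varepsilon(w)-\sqrt q$. Concavity gives $\sqrt{q+22\varepsilon\ell^2}\le\sqrt q+22\gamma$, and $q\le\ell^2$ gives $\gamma\ge\varepsilon\ell/3$. The expectation is thus at most
$$w\cdot\mu+\sqrt q+94\gamma\le94\big(N_\varepsilon(w)+w\cdot\mu\big).$$
The second inequality of the lemma follows from $N_\varepsilon\le(1+N_\varepsilon^2)/2$. ∎

*Proof of Theorem 2.* Tasks with the same game probabilities have the same intervals $\mathcal C_i$. Theorem 1 therefore gives the right inclusion in (a). Lemma 2 with $\varepsilon=0$ gives the left inclusion. The upper bound in (b) follows from Lemma 3 by taking the infimum over $w$.

For the lower bound, apply Lemma 2 with $\varepsilon=n^{-1/2}$ and $c=-\Delta_-(\varepsilon)$. Under $P$, each outcome of each game has probability at least $\tau^2$. By (1), the three probabilities change under $P'$ by at most $\kappa\varepsilon/4$, $\kappa\varepsilon/2$ and $\kappa\varepsilon/4$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives at most $3\kappa^2\varepsilon^2/(8\tau^2)$ per game.

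By the chain rule, the divergence between the transcripts of any adaptive schedule is at most $3\kappa^2/(8\tau^2)<10^{-4}$. By Pinsker's inequality, their total variation distance is below $0.01$. Validity on $P'$ then implies that $\underline a\le a_1-\kappa\Delta_-(\varepsilon)$ with probability at least $0.94$ under $P$. The claim follows from $0.94/49>1/60$. Replacing $X$ by $-X$ proves the statements for upper bounds. ∎

### A.3 Task Comparability

Let $M_i=2p_i(Q)-1$. For every constant $x$, conditional independence gives
$$\|x-w\cdot X\|^2=\|x-w\cdot M\|^2+\sum_iw_i^2\,\mathbb E(1-M_i^2). \tag{4}$$

**Lemma 4 (Averaging).** *Almost surely, the following holds. For every finite combination $F=\sum_lc_lF_l$ of elements of $\mathcal M$ and every $\eta>0$, there are $k$ and $w\in\mathbb R^k$ with $w\cdot\mathbf 1=\sum_lc_l$, $\|w\cdot M-F\|\le\eta$ and $\|w\|_2\le\eta$.*

*Proof.* Since $L^2$ is separable, almost surely every ball centered in $\mathcal M$ contains infinitely many $M_i$. Spread each $c_l$ evenly over many models close to $F_l$, using disjoint sets of models for different $l$. ∎

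*Proof of Theorem 3.* Almost surely all $M_i$ lie in $\mathcal M$, so (4) gives $\rho_0\ge\delta_0$ and $\rho_1\ge\delta_1$. Both $\rho_0$ and $\rho_1$ are nonincreasing in $k$. By Lemma 4 and (4), they converge to $\delta_0$ and $\delta_1$. The criterion in (a) now follows from Theorem 2(a).

For (b), fix the vector $\beta$ of the segment, and let $p_R$ be the function (2) with base rating $R$. The parameters map continuously into $L^2$ by dominated convergence. Hence $2p_R-1\in\mathcal M$ for $R$ in the segment.

Let $h$ be orthogonal to $\mathcal M-\mathcal M$. Then $R\mapsto\mathbb E[hp_R]$ is constant on the segment. It is analytic on the strip $|\operatorname{Im}R|<\pi/(2\lambda_{\max})$, where $|p_R|\le1$. It is therefore constant on $\mathbb R$. Its limits at $-\infty$ and $+\infty$ are $0$ and $\mathbb Eh$, so $\mathbb Eh=\mathbb E[hp_R]=0$.

Thus $1$ and $2p_R-1$ lie in the closed span of $\mathcal M-\mathcal M$. The first fact gives $\delta_1=0$. The second gives $\delta_0=0$, since $\operatorname{aff}\mathcal M=(2p_R-1)+\operatorname{span}(\mathcal M-\mathcal M)$ for $R$ in the segment. ∎

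*Proof of Theorem 4.* Let $1-v_i\in[0,1]$ be the draw probability between two conditionally independent answers of model $i$. Then
$$D=d_0\mathbf 1\mathbf 1^\top+d_1(\mu\mathbf 1^\top+\mathbf 1\mu^\top)+d_2\,\mathbb E MM^\top+\operatorname{diag}(v).$$
Since $y_i=s(\mu_i-\mu_1)$, the constraints are $w\cdot\mathbf 1=0$ and $w\cdot\mu=1/s$. Under these constraints,
$$w^\top Dw=\frac{d_2}{s^2}+d_2\Big\|w\cdot M-\frac1s\Big\|^2+\sum_iv_iw_i^2, \tag{5}$$
$$(Dw)_i=\frac{d_1+d_2\mu_i}{s}+d_2\,\mathbb E\Big[M_i\Big(w\cdot M-\frac1s\Big)\Big]+v_iw_i . \tag{6}$$
As $\delta_1=0$, Lemma 4 provides vectors with $w\cdot\mathbf 1=0$, $w\cdot M\to1/s$ and $\|w\|_2\to0$. Rescaling them by factors that tend to one makes them feasible. Hence the last two terms of (5) tend to zero at the minimizer. Since $|M_i|\le1$ and $(v_iw_i)^2\le v_iw_i^2$, the last two terms of (6) tend to zero uniformly in $i$. Dividing (6) by (5) completes the proof. ∎

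### A.4 Sample Efficiency

Throughout this subsection, $\omega=\omega_-$, and $c,C$ denote constants as in Theorem 5 that may change between lines. Both bounds rest on one lemma, which constructs a signed mixture of models that solves almost no question.

**Lemma 5 (Extrapolation).** *For every $\eta\in(0,2]$, there are real functions $\varphi$ on $I$ and $\psi$ on $J$, each with integral one, such that*
$$\|\varphi\|_\infty\le C\eta^{\omega-1},\qquad\sup_{b\in J}\Big|\int_I\varphi(\theta)\sigma(\theta-b)\,d\theta\Big|\le C\eta^{\omega},$$
$$\|\psi\|_\infty\le C\eta^{-\omega},\qquad\sup_{\theta\in I}\Big|\int_J\psi(b)\sigma(b-\theta)\,db\Big|\le C\eta^{1-\omega}.$$

*Proof.* Write $E_I=-e^I$ and $E_J=e^J$. The complement of two disjoint nondegenerate segments in the sphere is conformally equivalent to an annulus (Ahlfors, 1979). Let $\Phi$ map it onto $\{1<|z|<\Lambda\}$, with $|\Phi|\to1$ at $E_J$ and $\Phi(0)>0$. Then $|\Phi|=\Lambda^u$. The normalization makes $\Phi$ unique, so $\Phi(\bar z)=\overline{\Phi(z)}$.

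Let $j\ge0$ be the smallest integer with $\Lambda^{-j}\le\eta$, so that $\Lambda^j\le C/\eta$. Set $T=(\Phi^j+\Phi^{-j})/2$. Its imaginary part tends to zero at $E_J$ and vanishes on the rest of $\mathbb R\setminus E_I$. By Schwarz reflection, $T$ is analytic on the whole sphere outside $E_I$. It satisfies
$$|T|\le\Lambda^j,\qquad |T|\le1\ \text{ on }E_J,\qquad T(0)\ge\Lambda^{j\omega}/2 .$$

Let $\chi$ map the complement of $E_I$ conformally onto the unit disc, with $\chi(\infty)=0$. Define
$$F(z)=\frac{\chi(z)T(z)}{\chi(0)T(0)}.$$
This function is analytic outside $E_I$, commutes with conjugation, and satisfies $F(0)=1$ and $F(\infty)=0$. Moreover, $|F|\le C\eta^{\omega-1}$ everywhere and $|F|\le C\eta^\omega$ on $E_J$.

A bounded analytic function has boundary values almost everywhere. Shrinking the contour in Cauchy's formula to $E_I$ and using dominated convergence gives
$$F(z)=\frac1\pi\int_{E_I}\frac{\operatorname{Im}F(x+i0)}{x-z}\,dx=\int_I\varphi(\theta)\frac{e^\theta}{e^\theta+z}\,d\theta,$$
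where $\varphi(\theta)=-\pi^{-1}\operatorname{Im}F(-e^\theta+i0)$. The bound on $F$ gives the bound on $\|\varphi\|_\infty$. Evaluating at $z=0$ and $z=e^b$ gives the other claims about $\varphi$.

Exchanging $I$ and $J$ replaces $u(z)$ by $1-u(-z)$, and hence $\omega$ by $1-\omega$. This yields $\psi$. ∎

*Proof of Theorem 5(a).* The task is $\tau$-noisy for some $\tau$ depending only on $I$ and $J$. Let $\varepsilon=n^{-1/2}$ and $\eta^2=1/k+\varepsilon$. By Theorem 2, it suffices to show that $\Delta_-(\varepsilon)\ge c\eta^{2\omega}$.

Fix $w$ with $w\cdot\mathbf 1=1$. Write
$$f(b)=w\cdot M=1-2\sum_iw_i\sigma(b-\theta_i),\qquad x=\mathbb Ef=w\cdot\mu .$$
By (4) and $\|w\|_2^2\ge\|w\|_1^2/k$,
$$N_\varepsilon(w)^2-x^2\ge\operatorname{Var}f+c\eta^2\|w\|_1^2 .$$
Lemma 5 and the lower bound on the density of $b$ give
$$|1-x|\le\Big|1-\int_J\psi f\Big|+\Big|\int_J\psi\,(f-x)\Big|\le C\eta^{-\omega}\Big(\eta\|w\|_1+\sqrt{\operatorname{Var}f}\Big).$$
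Together these imply $N_\varepsilon(w)^2\ge x^2+\zeta^2(1-x)^2$, where $\zeta=c\eta^\omega$ and $c$ is small enough that $\zeta\le1$.

If $x\ge1/2$, then $N_\varepsilon(w)+x\ge1$. Otherwise $|x|\le1-x$ and $1-x\ge1/2$, so
$$N_\varepsilon(w)+x\ge\sqrt{x^2+\zeta^2(1-x)^2}-|x|\ge\frac{\zeta^2(1-x)}{1+\sqrt2}\ge\frac{\zeta^2}5 .$$
Taking the infimum over $w$ proves the claim. ∎

*Proof of Theorem 5(b).* For $n<16$, output $0$. Otherwise, use only the first $k_0=\min(k,\lfloor\sqrt n\rfloor)$ models. We estimate their ratings, choose weights, and then certify on fresh games.

*Ratings.* Let each model $i\ge2$ play model $1$ in $\lceil k_0/2\rceil$ games. This uses at most $n/2$ games. Set $t_1=0$ and
$$t_i=\log\frac{1+\text{wins}_i}{1+\text{losses}_i}.$$
The win and loss probabilities are bounded below and have ratio $e^{\theta_i-\theta_1}$. When both counts are at least half their means, the error of $t_i$ is at most a constant times the deviations of the two frequencies, plus $O(1/k_0)$. The remaining event has probability at most $2e^{-ck_0}$, and on it the error is $O(\log k_0)$. By Hoeffding's inequality, each error thus has $L^8$ norm $O(k_0^{-1/2})$.

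The average of $\theta_1,\dots,\theta_{k_0}$ satisfies the same bound, since $\mathbb E\theta=0$. Let $\hat\theta$ be the vector $t$ minus its average. Then $B=\|\hat\theta-\theta\|_2$ satisfies $\mathbb EB^8\le C$.

*Weights.* Define
$$H_\theta(w)=\sup_{b\in J}\Big|\sum_iw_i\sigma(\theta_i-b)\Big|+\|w\|_2,$$
and let $\hat w$ minimize the convex function $H_{\hat\theta}$ subject to $w\cdot\mathbf 1=1$. Since $|H_\theta(w)-H_{\hat\theta}(w)|\le B\|w\|_2$,
$$H_\theta(\hat w)\le(1+B)^2\min_{w\cdot\mathbf 1=1}H_\theta(w). \tag{7}$$

To bound the minimum, take $\varphi$ from Lemma 5 with $\eta=k_0^{-1/2}$. Split $I$ into $k_0$ consecutive cells of equal probability under the rating distribution. Each has length at most $C/k_0$. Give the model with the $l$-th smallest rating the weight $\int\varphi$ over the $l$-th cell. These weights sum to one and satisfy $\|w\|_2\le C\eta^\omega$.

Let $Z$ be the uniform distance between the empirical and true distribution functions of the $k_0$ ratings. Because the density is bounded below, each point of a cell is within $C(Z+1/k_0)$ of the rating assigned to that cell. Since $\sigma$ is Lipschitz,
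$$H_\theta(w)\le C\eta^\omega\big(1+\sqrt{k_0}\,Z\big). \tag{8}$$
The Dvoretzky–Kiefer–Wolfowitz inequality states that $P(\sqrt{k_0}Z>x)\le2e^{-2x^2}$ (Massart, 1990). Hence $\sqrt{k_0}Z$ has bounded moments. By (7), (8) and Cauchy–Schwarz,
$$\mathbb EH_\theta(\hat w)^2\le Ck_0^{-\omega}.$$

*Certification.* Apply Lemma 3 to $\hat w$ with the remaining games, of which there are at least $n/2$. Conditionally on the first stage, the bound is valid on every task, so it is also valid unconditionally. On the Rasch task, (4) gives $\|1+\hat w\cdot X\|^2\le4H_\theta(\hat w)^2$. Since $k_0\le\sqrt n$, we also have $\sqrt{2/n}\,\|\hat w\|_1^2\le2H_\theta(\hat w)^2$. The average slack is therefore at most
$$Ck_0^{-\omega}\le C\,(1/k+1/\sqrt n)^\omega.$$

Finally, replacing $X$ by $-X$ replaces $(I,J)$ by $(-I,-J)$ and $u(z)$ by $u(1/z)$. Both parts of the theorem thus hold for upper bounds with the exponent $u(\infty)=\omega_+$. ∎
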